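# Arbitrarily many metastable rhythms in excitatory quadratic integrate-and-fire networks with weakly correlated noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zheng reduced a network of quadratic integrate-and-fire neurons with correlated Gaussian noise to two macroscopic variables and found switching between two metastable states. We show that the same network, in the thermodynamic limit and without truncation, can have arbitrarily many. Take the median excitability slightly above the onset of the high-activity state, the heterogeneity $\Delta$ small, and independent noise of intensity $\mu\Delta^2$. We prove that for large $\mu$ the network has at least a constant times $\mu$ stable collective oscillations. A sufficiently weak noise correlation makes each of them metastable and allows transitions between every pair. The scale $\Delta^2$ is optimal on compact parts of the high-activity well, where no oscillation survives if $\mu$ is small. No two-variable closure with a correction of the order of the noise intensity, in the $C^1$ norm, reproduces any of these oscillations.

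## I. Introduction

Noise can give a large interacting population a rhythm that it lacks without noise. This has been proved for nonlinear diffusions [1] and for excitable units with mean-field coupling [2]. It matters for reduced descriptions, because a reduction that treats noise as a small correction may miss such states altogether.

For quadratic integrate-and-fire (QIF) neurons, the Ott–Antonsen and Lorentzian ansatzes [3,4] give exact equations for the firing rate and the mean voltage. Independent Gaussian noise breaks this reduction, and cumulant expansions approximate its effect [5,6]. Wang and Zheng [7] treat partially correlated noise by slaving the second pseudo-cumulant to the rate and the voltage. In their picture, the independent noise determines the attractors and the common noise moves the network between them. They find two metastable states, and report a loss of transient accuracy when noise dominates heterogeneity.

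Noise-induced oscillations of QIF networks have been observed in cumulant truncations and simulations [6,8,9]. The closest work is that of Feld, Hartmann and Torcini [9], where an inhibitory network shows an oscillation coexisting with the asynchronous state. We know of no earlier result giving an unbounded number of attractors in the excitatory model of Ref. [7].

In this paper, we construct such attractors in a regime where heterogeneity dominates noise. For small heterogeneity $\Delta$, and near the onset of the high-activity state, we prove that (i) independent noise of order $\Delta^2$ creates any prescribed number of stable rhythms, and (ii) weak correlation makes all of them metastable. We also bound from below the noise needed to sustain a rhythm inside the high-activity well, and the size of any two-variable closure that reproduces one.

Our coordinates adapt those of Refs. [10,11]. The resonance calculation follows the subharmonic Melnikov method [12]. That weakly damped, forced conservative systems can have many attractors is a familiar idea [13]. Here there is no external forcing, and the shape of the voltage distribution plays that role.

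## II. Model

The neurons obey

$$\dot V_j=V_j^2+\eta_j+I_0+Jr(t)+\sqrt c\,\xi_c(t)+\sqrt{1-c}\,\tilde\xi_j(t),$$

with reset from $+\infty$ to $-\infty$. Here $r$ is the population firing rate and $J>0$. The $\eta_j$ are Lorentzian with median $\bar\eta$ and half-width $\Delta$. The Gaussian white noises are independent, each with correlation $2D\delta(t-t')$. We write

$$\eta=\bar\eta+I_0,\qquad K=J/\pi,\qquad \varepsilon=(1-c)D .$$

As in Ref. [7], we take infinitely many neurons and condition on the common noise. The initial voltage density is independent of $\eta_j$.

We measure voltages in a moving frame $(u,w)$, $w>0$, defined by

$$\dot w=\Delta+2uw,\qquad \dot u=u^2-w^2+\eta+Jr+\sqrt c\,\xi_c. \tag{1}$$

Put $Y=(V-u)/w$, and let $z_n$, $n\ge1$, be the population average of $[(Y-i)/(Y+i)]^n$. The voltage density is the Lorentzian with center $u$ and half-width $w$ exactly when $z=0$.

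For $\operatorname{Im}\eta_j>0$, the voltage equation preserves the upper half-plane. The averaged quantities are therefore bounded and holomorphic in $\eta_j$, and the Lorentzian average amounts to setting $\eta_j=\bar\eta+i\Delta$. Then

$$\dot Y=w(1+Y^2)+\frac{\Delta}{w}(i-Y)+\frac{\sqrt{1-c}}{w}\,\tilde\xi ,$$

and Itô's formula gives

$$\dot z=2iw\Lambda z+\frac{\Delta}{w}Az+\frac{\varepsilon}{w^2}(G^2z+b). \tag{2}$$

Here $b=(\tfrac12,-\tfrac12,0,\dots)$ and, with the convention $z_0=0$,

$$(\Lambda z)_n=nz_n,\quad (Az)_n=-n(z_n-z_{n+1}),\quad (Gz)_n=-\tfrac{in}{2}(z_{n-1}-2z_n+z_{n+1}).$$

The flux at infinity $r$ and the principal-value mean voltage $v$ are given by

$$v+i\pi r=u+iw\Big(1+2\sum_{n\ge1}z_n\Big). \tag{3}$$

In particular, $\pi r=w(1+\varphi(z))$ with $\varphi(z)=2\operatorname{Re}\sum z_n$. Equations (1)–(3) are the Fokker–Planck equation of Ref. [7], averaged over $\eta_j$ without truncation. All statements about the network refer to this system.

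Let $h^j$ be the space with norm $\|z\|_j^2=\sum n^{2j}|z_n|^2$. Solutions have $z\in h^3$, and distances are measured by $|\delta u|+|\delta w|+\|\delta z\|_1$. For a fixed frame, this is equivalent to the $H^1$ distance between densities of the phase $2\arctan V$. Stability of a cycle always means exponential orbital stability in this distance. Appendix A gives local well-posedness. The letters $C$ and $\nu$ denote positive constants independent of $\Delta$.

## III. Rhythms created by independent noise

In this section $c=0$, so $\varepsilon=D$. As $\Delta\to0$, the noiseless network is bistable for $-1/4<\eta/K^2<0$ [4]. We work near the left end of this interval.

**Theorem 1.** *There is $\delta_0\in(0,1/4)$ with the following property. Fix $J>0$ and $\eta$ with*

$$-\tfrac14<\eta/K^2<-\tfrac14+\delta_0. \tag{4}$$

*Then there is $\kappa>0$ such that, for every large enough $\mu$ and every small enough $\Delta>0$ (depending on $\mu$), the network with $c=0$ and $D=\mu\Delta^2$ has at least $\kappa\mu$ stable limit cycles. They trace disjoint closed curves in the $(r,v)$ plane, whose amplitudes do not vanish as $\Delta\to0$.*

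In this regime both $D/\Delta$ and the dimensionless ratio $D/\Delta^{3/2}$ tend to zero.

To find the cycles, set $x=\sqrt w$ and $ds=w\,dt$, and denote $d/ds$ by a prime. Since $u=xx'-\Delta/(2x^2)$, Eqs. (1) and (2) become

$$x''+\frac{2\Delta}{w^2}x'+U_x(x)=\frac{K\varphi(z)}{x}+\frac{\Delta^2}{4x^7}, \tag{5}$$

$$z'=2i\Lambda z+\frac{\Delta}{w^2}Az+\frac{\varepsilon}{w^3}(G^2z+b), \tag{6}$$

where

$$U(x)=\frac{x^2}{2}+\frac{\eta}{2x^2}-K\ln x .$$

For $-1/4<\eta/K^2<0$, the potential has a maximum at $x_-$ and a minimum at $x_+$, with $x_\pm^2=w_\pm=\frac12(K\pm\sqrt{K^2+4\eta})$.

When $\Delta=0$ and $z=0$, the energy $E=p^2/2+U(x)$, $p=x'$, is conserved. We call $\{x>x_-,\ E<E_s\}$, with $E_s=U(x_-)$, the *high-activity well*. It is filled with closed orbits of period $T(E)$ and bounded by a homoclinic loop.

The mode $z_2$ rotates with frequency $4$. It is resonant with any orbit whose energy $E_m$ satisfies

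$$T(E_m)=T_m:=\pi\left(m+\tfrac12\right),\qquad m\in\mathbb N .$$

Start this orbit at its maximum of $w$, so that $w(s)$ is even. Define the following integrals over one period:

$$\gamma_m=\oint\frac{2\,ds}{w^2},\quad \Gamma_m=\oint\frac{2p^2ds}{w^2},\quad S_m=\oint\frac{\cos4s}{w^3}\,ds,\quad L_m=\oint\ln w\,\cos4s\,ds .$$

They measure the damping of $z_2$, the energy loss, the pumping of $z_2$ by noise, and the feedback of $z_2$ on the energy. At resonance $z_2$ builds up to size $D/\Delta$. It can then compensate an energy loss of size $\Delta$ once $D$ is of order $\Delta^2$.

**Proposition 1.** *Suppose that $T'(E_m)>0$, $S_mL_m>0$, and*

$$\mu>\mu_m:=\frac{\gamma_m\Gamma_m}{KS_mL_m}.$$

*For $D=\mu\Delta^2$ and small $\Delta$, there is a stable limit cycle on which $(x,p)$ is within $O(\Delta)$ of the orbit $E=E_m$ and $\|z\|_3=O(\Delta)$.*

**Proposition 2.** *For a suitable $\delta_0$, condition (4) implies that $S_mL_m$ tends to a positive limit as $E_m\to E_s$.*

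These are proved in Appendices B and C.

*Proof of Theorem 1.* The saddle is nondegenerate, so $T(E)\to\infty$ and $(E_s-E)T'(E)\to|U_{xx}(x_-)|^{-1/2}$ as $E\uparrow E_s$. Hence, for all $m$ beyond some $m_0$, there is a resonant energy with $T'(E_m)>0$ and $S_mL_m\ge\nu$.

On the well $w>w_-$. Thus $\gamma_m\le2T_m/w_-^2$, and $\Gamma_m$ is at most $2/w_-^2$ times the area of the well. It follows that $\mu_m\le Cm$, and Proposition 1 applies to the finitely many $m$ with $m_0\le m<\mu/C$. By Eq. (3), the resulting curves in the $(r,v)$ plane converge to distinct energy levels as $\Delta\to0$. ∎

Because $z$ is small, these cycles have positive voltage densities. On the $m$th cycle, the mean number of spikes per neuron and period is $\pi^{-1}\oint(1+\varphi)\,ds=m+\frac12+O(\Delta)$.

The exponent $2$ in $D=\mu\Delta^2$ cannot be increased on compact parts of the well.

**Theorem 2.** *Fix $J>0$, $-1/4<\eta/K^2<0$ and $U(x_+)<\bar E<E_s$, and let $\Omega=\{x>x_-,\ E\le\bar E\}$. There is $\mu_0>0$ such that the following holds for $c=0$, small $\Delta$ and $D\le\mu_0\Delta^2$. A solution converges to a stationary state if $(x,p)$ remains in $\Omega$ for all time, or if it starts in $\Omega$ with $z=0$.*

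The proof is in Appendix D.

We now compare with two-variable closures, which have the form

$$\dot r=\frac{\Delta+p_2}{\pi}+2rv,\qquad \dot v=v^2+\eta+Jr-\pi^2r^2+q_2, \tag{7}$$

with $p_2,q_2$ functions of $(r,v)$. Reference [7] takes

$$(p_2,q_2)=\frac{\varepsilon\,(\pi r,-v)}{2(v^2+\pi^2r^2)} .$$

**Proposition 3.** *For $\Delta>0$, the closure of Ref. [7] has no periodic orbit in $r>0$. More generally, let $\mathcal B$ be a compact rectangle in $r>0$. Any $C^1$ closure (7) with a periodic orbit in $\mathcal B$ satisfies $\|(p_2,q_2)\|_{C^1(\mathcal B)}\ge\nu\Delta$, with $\nu$ depending only on $\mathcal B$.*

*Proof.* After division by $r^2$, the vector field has divergence

$$-\frac{2\Delta}{\pi r^3}+\partial_r\frac{p_2}{\pi r^2}+\partial_v\frac{q_2}{r^2}.$$

By the Bendixson–Dulac criterion, this cannot be negative throughout the interior of a periodic orbit. The lower bound follows. For the closure of Ref. [7], the last two terms sum to $-2\pi^2\varepsilon/(v^2+\pi^2r^2)^2\le0$. ∎

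A closure that reproduces even one cycle of Theorem 1 must therefore have a correction of order at least $\sqrt D$ in $C^1$. Adding finitely many regular terms in powers of $D$ cannot achieve this.

## IV. Metastability of the rhythms under correlated noise

We now switch on the common noise while holding $\varepsilon=(1-c)D=\mu\Delta^2$ fixed.

**Theorem 3.** *Fix $J,\eta,\mu$ and a sufficiently small $\Delta$ as in Theorem 1. Within $\{\|z\|_3\le1\}$, the cycles have neighborhoods $\mathcal N_i\subset\mathcal N_i^+$, with the $\mathcal N_i^+$ disjoint in the $(r,v)$ plane. There are $\alpha_1,\alpha_2,t_*>0$ such that, for all small $c>0$ and every initial state in $\mathcal N_i$:*

*(i) the probability of leaving $\mathcal N_i^+$ before time $e^{\alpha_1/c}$ is at most $e^{-\alpha_1/c}$;*

*(ii) for every $j$, the probability of lying in $\mathcal N_j$ at time $t_*$ is at least $e^{-\alpha_2/c}$.*

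*Proof.* The common noise enters only through the additive term $\beta(t)=\sqrt c\int_0^t\xi_c$ in $u$. This is a Brownian motion with variance $2cDt$.

Fix a compact interval $\mathcal I\subset(0,\infty)$, independent of $\Delta$, whose interior contains the values of $w$ on the closure of the well. While $w\in\mathcal I$, estimate (A1) shows that $\|z\|_3\le1$ is preserved. By (A2), such solutions depend Lipschitz continuously on $\beta$ in the supremum norm, over bounded times and for bounded $u$.

Let $\mathcal N_i(\rho)$ be the $\rho$-neighborhood of cycle $i$. Stability gives $C_0$ and $t_1$ such that, for small $\rho$ and $\beta=0$, solutions from $\mathcal N_i(\rho)$ stay in $\mathcal N_i(C_0\rho)$ and lie in $\mathcal N_i(\rho/2)$ at time $t_1$. Fix a small $\rho$, and put $\mathcal N_i=\mathcal N_i(\rho)$ and $\mathcal N_i^+=\mathcal N_i((C_0+1)\rho)$.

For some $\delta>0$, the condition $\sup_{[0,t_1]}|\beta|\le\delta$ then keeps the solution in $\mathcal N_i^+$ and returns it to $\mathcal N_i$. This condition fails with probability at most $2e^{-\delta^2/(4cDt_1)}$. A union bound over successive time windows proves (i).

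For (ii), choose a $C^2$ path $w(t)$ in the interior of $\mathcal I$ that matches the initial $w$ and $\dot w$ and follows cycle $j$ for $t\ge1$. Set $u=(\dot w-\Delta)/(2w)$ and solve Eq. (2) for $z$. Equation (1) then defines a control $\beta_0$, which can be taken with $\dot\beta_0$ bounded uniformly over $\mathcal N_i$.

For $t\ge1$, the difference between $z$ and its value on cycle $j$ decays exponentially, by (A1). The controlled solution therefore lies in $\mathcal N_j(\rho/2)$ at a fixed time $t_*$. Every $\beta$ within some $\delta'>0$ of $\beta_0$ on $[0,t_*]$ leads to $\mathcal N_j$. By the Cameron–Martin inequality, this event has probability at least

$$\exp\Big(-\frac1{4cD}\int_0^{t_*}\dot\beta_0^2\,dt\Big)\;\mathbb P\Big(\sup_{[0,t_*]}|\beta|\le\delta'\Big).$$

The last factor tends to $1$ as $c\to0$. ∎

## V. Conclusions

The roles that Ref. [7] assigns to the two noise components persist in the full network: the independent part creates attractors, and the common part drives transitions. The number of attractors, however, is unbounded over the parameter space, even when noise is negligible compared with heterogeneity. The reason is that the second mode is weakly damped and can resonate with the collective oscillation, which a quasi-stationary closure excludes.

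Our results are asymptotic and concern infinitely many neurons. We have not estimated $\delta_0$ or how small $\Delta$ must be, and we make no claim about the values $\Delta=D=1$ used for the phase diagram of Ref. [7]. Upper bounds on the number of attractors, and the fraction of time spent near each rhythm, remain open.

## Appendix A: Estimates for the modes

For finitely supported $z$ and $j\ge0$, we have $\operatorname{Re}\langle z,i\Lambda z\rangle_j=0$. The inequality $2|z_nz_{n+1}|\le|z_n|^2+|z_{n+1}|^2$ gives

$$\operatorname{Re}\langle z,Az\rangle_j\le-\tfrac12\sum_n\big[n^{2j+1}-(n-1)^{2j+1}\big]|z_n|^2\le-\tfrac12\|z\|_j^2 .$$

In the orthonormal basis of $h^j$, the diagonal of $G$ is imaginary, and its $(n,n+1)$ and $(n+1,n)$ entries are both $-in/2+O(1)$. Hence $G+G^*$ is bounded, and

$$\operatorname{Re}\langle z,G^2z\rangle_j=\operatorname{Re}\langle(G+G^*)z,Gz\rangle_j-\|Gz\|_j^2\le C_j\|z\|_j^2 .$$

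Consider $z'=(i\alpha\Lambda+aA+dG^2)z+f$, with continuous real coefficients, $a,d\ge0$, and continuous $f$ supported on finitely many modes. Galerkin approximation gives a unique continuous solution in $h^3$. In integrated form,

$$\|z\|_j'\le\left(-\tfrac a2+C_jd\right)\|z\|_j+\|f\|_j,\qquad j=1,3. \tag{A1}$$

Let $\tilde z$ solve a second such equation. Subtracting the two and applying the same inequalities gives

$$\|z-\tilde z\|_1'\le\left(-\tfrac a2+C_1d\right)\|z-\tilde z\|_1+C\big(|\alpha-\tilde\alpha|+|a-\tilde a|+|d-\tilde d|\big)\|\tilde z\|_3+\|f-\tilde f\|_1. \tag{A2}$$

Both estimates also hold when the operator is compressed to the modes $n\ge3$. Since $|\varphi(z)|\le C\|z\|_1$, the map $w(\cdot)\mapsto\varphi(z(\cdot))$ is locally Lipschitz. Picard iteration then gives local well-posedness of Eqs. (1)–(3) for any continuous integrated common input.

## Appendix B: Proof of Proposition 1

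We drop the index $m$ from the four integrals and write $T'=T'(E_m)$. Constants may depend on $m$ and $\mu$.

### 1. The period map

Write

$$z_1=\Delta\zeta,\qquad z_2=\Delta Re^{4i\sigma},\qquad (z_n)_{n\ge3}=\Delta y,$$

with $R$ real. We work in a bounded region where $x$ and $|R|$ are bounded below.

Let $\mathcal R$ denote any term $\Delta f_1+\Delta^2f_2$ in which $f_1$ is real-linear in $(\zeta,y)$. Both $f_1$ and $f_2$ are to be smooth functions of $\sigma,x,p,R,\zeta,y_3,y_4,\varphi(y)$, uniformly in $\Delta$. The $z_2$ component of Eq. (6) gives

$$\sigma'=1+\Delta\Theta+\mathcal R,\qquad \Theta=\frac{\mu\sin4\sigma}{8Rw^3}.$$

We may therefore use $\sigma$ as time. With $F_0=(p,-U_x)$,

$$\begin{aligned}
\frac{d(x,p)}{d\sigma}&=(1-\Delta\Theta)F_0+\Delta\Big(0,\ -\frac{2p}{w^2}+\frac{2KR\cos4\sigma}{x}\Big)+\mathcal R,\\
\frac{dR}{d\sigma}&=-\Delta\Big(\frac{2R}{w^2}+\frac{\mu\cos4\sigma}{2w^3}\Big)+\mathcal R,
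\end{aligned} \tag{B1}$$

$$\frac{d\zeta}{d\sigma}=\frac{2i-\Delta w^{-2}}{\sigma'}\,\zeta+\Delta\Big(\frac{Re^{4i\sigma}}{w^2}+\frac{\mu}{2w^3}\Big)+\Delta^2f_2. \tag{B2}$$

The tail $y$ obeys the compressed equation of Appendix A, with $(\alpha,a,d)=(2,\Delta w^{-2},\varepsilon w^{-3})/\sigma'$. Because $A$ is upper triangular, its only forcing comes from $\varepsilon G^2$ acting on the first two modes. This forcing and its Lipschitz constant are $O(\Delta^2)$.

The system is $T_m$-periodic in $\sigma$. Bars denote values at $\sigma=T_m$ for data at $\sigma=0$. Since $e^{2iT_m}=-1$, Eqs. (B2) and (A1) give

$$\bar\zeta=-\zeta+O(\Delta),\qquad \|\bar y\|_3\le(1-\nu\Delta)\|y\|_3+C\Delta^2, \tag{B3}$$

uniformly for $|\zeta|,\|y\|_3\le1$.

Describe $(x,p)$ by $e=E-E_m$ and by the time $\vartheta$ elapsed since the maximum of the unperturbed orbit. These coordinates preserve area. Suppose that $e$, $\zeta$ and $\|y\|_3$ are $O(\Delta)$. We integrate Eq. (B1) along the unperturbed orbit $w(\sigma+\vartheta)$, using

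$$\oint(\ln w)'\cos4\sigma\,d\sigma=-4L\sin4\vartheta,\qquad \oint w^{-3}\cos4\sigma\,d\sigma=S\cos4\vartheta .$$

For a smooth function $F$, whose form is not needed, the result is

$$\begin{aligned}
\bar\vartheta-\vartheta&=-T'e+\Delta F(\vartheta,R)+O(\Delta^2),\\
\bar e-e&=-\Delta(\Gamma+4KLR\sin4\vartheta)+O(\Delta^2),\\
\bar R-R&=-\Delta\big(\gamma R+\tfrac12\mu S\cos4\vartheta\big)+O(\Delta^2).
\end{aligned} \tag{B4}$$

### 2. Existence

Put $\Xi=(\vartheta,e/\Delta,R)$. Let $\mathcal D$ be the vector of left sides of Eq. (B4), divided by $\Delta$, so that $\mathcal D=f(\Xi)+O(\Delta)$. The function $f$ has a zero $\Xi_0$ with

$$\sin8\vartheta_0=\frac{\mu_m}{\mu},\qquad 0<\vartheta_0<\frac{\pi}{16},\qquad R_0=-\frac{\mu S\cos4\vartheta_0}{2\gamma}\ne0 .$$

Define

$$a_1=\frac{8K\mu SL}{\gamma}\cos^24\vartheta_0>0,\qquad a_2=-4KL\sin4\vartheta_0,\qquad a_3=2\mu S\sin4\vartheta_0 .$$

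The last two rows of the Jacobian $f'(\Xi_0)$ are $(a_1,0,a_2)$ and $(a_3,0,-\gamma)$. With $\theta=\tan^24\vartheta_0\in(0,1)$, we have $a_2a_3=-a_1\gamma\theta$. Hence $\det f'(\Xi_0)=-T'a_1\gamma(1-\theta)\ne0$.

Consider the map

$$(\Xi,\zeta,y)\mapsto\Big(\Xi-f'(\Xi_0)^{-1}\mathcal D,\ \tfrac12(\zeta+\bar\zeta),\ \bar y\Big)$$

on the set $|\Xi-\Xi_0|\le\sqrt\Delta$, $|\zeta|\le C'\Delta$, $\|y\|_3\le C'\Delta$. Its first component is $\Xi_0+O(\Delta)$. By Eq. (B3), it maps the set into itself if $C'$ is large and then $\Delta$ is small.

With the $h^1$ topology on $y$, the set is compact and convex, and the map is continuous by (A2). Schauder's theorem gives a fixed point, which is also a fixed point of the period map. It has $\Xi=\Xi_0+O(\Delta)$, and along the periodic solution

$$|\zeta_*|+\|y_*\|_3=O(\Delta). \tag{B5}$$

### 3. The three resonant variables

Let $M$ be the Jacobian, in $\xi=(\vartheta,e,R)$, of the period map of Eq. (B1) with $\mathcal R$ omitted. We evaluate it at the fixed point just found:

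$$M=\begin{pmatrix}1+O(\Delta)&-T'+O(\Delta)&O(\Delta)\\ a_1\Delta&1+O(\Delta)&a_2\Delta\\ a_3\Delta&O(\Delta)&1-\gamma\Delta\end{pmatrix}+O(\Delta^2).$$

The divergence of this three-dimensional system is $-\Delta F_0\cdot\nabla\Theta-4\Delta/w^2$. On the unperturbed orbit, integration by parts gives

$$\oint F_0\cdot\nabla\Theta\,d\sigma=-\frac{\mu S\cos4\vartheta_0}{2R_0}=\gamma .$$

Liouville's formula therefore yields $\det M=1-3\gamma\Delta+O(\Delta^2)$.

Set $h=\sqrt\Delta$. In the coordinates $(\vartheta,e/h,R)$, the matrix becomes

$$I+h\begin{pmatrix}0&-T'&0\\a_1&0&a_2\\0&0&0\end{pmatrix}+h^2M_2,$$

where $M_2$ is bounded and has last row $(a_3,0,-\gamma)+O(h)$. The displayed $3\times3$ matrix has simple eigenvalues $0$ and $\pm i\sqrt{a_1T'}$. Its left and right null vectors are $(0,0,1)$ and $(-a_2/a_1,0,1)$. Thus $M$ has a real eigenvalue

$$\lambda_0=1-\gamma(1-\theta)h^2+O(h^3)$$

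and a complex conjugate pair with

$$|\lambda_\pm|^2=\det M/\lambda_0=1-\gamma(2+\theta)h^2+O(h^3).$$

In the scaled coordinates, the eigenvectors converge to a basis as $h\to0$. There is consequently a norm $|\cdot|_*$, uniformly equivalent to the Euclidean norm in these coordinates, with

$$|M\xi|_*\le(1-\nu h^2)|\xi|_*. \tag{B6}$$

### 4. Stability in the full system

Consider a second solution whose initial distance from the periodic one is

$$\varrho=|\delta\xi|+|\delta\zeta|+\|\delta y\|_1\le\Delta^2 .$$

By (A2) and Gronwall's inequality, the distance remains $O(\varrho)$ for one period. Quadratic errors are therefore $O(\Delta^2\varrho)$.

The coefficients of the linear equations for $\zeta$ and $y$ differ between the two solutions by $O(\Delta\varrho)$. By Eq. (B5), this contributes only $O(\Delta^2\varrho)$ to the equations for $\delta\zeta$ and $\delta y$. In particular, $|\delta\zeta|+\|\delta y\|_1$ stays below a constant times its initial value, plus $O(\Delta\varrho)$. Also by Eq. (B5), the terms $\mathcal R$ differ by at most $C\Delta(|\delta\zeta|+\|\delta y\|_1)+C\Delta^2\varrho$.

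Variation of constants and (A2) now give

$$\begin{aligned}
\delta\bar\xi&=M\delta\xi+O\big(\Delta(|\delta\zeta|+\|\delta y\|_1)+\Delta^2\varrho\big),\\
\delta\bar\zeta&=\lambda\,\delta\zeta+B\,\delta\xi+O(\Delta^2\varrho),\\
\|\delta\bar y\|_1&\le(1-\nu\Delta)\|\delta y\|_1+C\Delta^2\varrho .
\end{aligned}$$

Here $B=O(\Delta)$ is a complex row vector. The multiplier $\lambda=\exp\oint(2i-\Delta w^{-2})\,d\sigma/\sigma'$ satisfies $\lambda=-1+O(\Delta)$ and $|\lambda|\le1-\nu\Delta$.

Since $(M-\lambda)^{-1}$ is bounded, we may put $\chi=\delta\zeta-B(M-\lambda)^{-1}\delta\xi$. After one period, $\chi$ becomes $\lambda\chi+O(\Delta^2\varrho)$. For $P=|\delta\xi|_*$ and $Q=|\chi|+\|\delta y\|_1$, Eq. (B6) then gives

$$\bar P\le(1-\nu h^2+Ch^3)P+ChQ,\qquad \bar Q\le(1-\nu h^2)Q+Ch^4(P+Q).$$

The norm $P+h^{-3/2}Q$ thus shrinks in each period by at least the factor $1-\nu h^2+Ch^{5/2}<1$. A small ball in this norm is invariant, so the estimate can be iterated. Every state near the cycle reaches this ball within one period, and $d\sigma/dt$ is bounded above and below. This proves stability. ∎

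## Appendix C: Proof of Proposition 2

### 1. Reduction to two residues

Since $\cos4s$ has zero mean over $T_m$, we may subtract the saddle values of $\ln w$ and $w^{-3}$ in $L_m$ and $S_m$. Hyperbolicity of the saddle gives $0<w(s)-w_-\le Ce^{-\nu|s|}$ for $|s|\le T_m/2$, uniformly for large $m$.

Let $\ell=\ln(w/w_-)$ on the homoclinic orbit. Dominated convergence and integration by parts give

$$L_m\to L_\infty=-\frac1{4i}\int e^{4is}\,d\ell,\qquad S_m\to S_\infty=\frac{3}{4iw_-^3}\int e^{4is-3\ell}\,d\ell . \tag{C1}$$

With $k=K/w_->2$, conservation of energy reads

$$\ell'^2=4e^{-2\ell}\big[k(\ell e^\ell-e^\ell+1)-(e^\ell-1)^2\big]. \tag{C2}$$

The number $k$ depends only on $\eta/K^2$ and tends to $2$ as $\eta/K^2\downarrow-1/4$. At $k=2$, the right side of Eq. (C2) is $-\frac43\ell^3/g(\ell)^2$, where

$$g(\ell)=\frac{e^{\ell/2}}{\sqrt{\psi(\ell)}}=1+\frac\ell2+\frac{\ell^2}{10}+\frac{\ell^3}{120}+\cdots,\qquad \psi(\ell)=\frac{6(\sinh\ell-\ell)}{\ell^3}.$$

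The series of $\psi$ has nonnegative coefficients, with $\psi(0)=1$ and $\psi(3)<2$. So $\psi$ has no zero in $|\ell|\le3$.

For $k$ slightly above $2$, Hurwitz's theorem lets us write the right side of Eq. (C2) as $\frac43\ell^2(\ell_k-\ell)/\hat g_k(\ell)^2$. Here $0<\ell_k\to0$, and $\hat g_k\to g$ uniformly on that disc. Set $\ell=\ell_k+\tau^2$. The homoclinic orbit becomes the segment joining $\pm i\sqrt{\ell_k}$, with

$$ds=i\sqrt3\,\frac{\hat g_k(\ell_k+\tau^2)}{\ell_k+\tau^2}\,d\tau .$$

This form has opposite, real, nonzero residues at the two ends. It therefore has a single-valued odd primitive $\tilde s$ on the disc $|\tau|<3/2$ cut along the segment.

On the two sides of the cut, $\tilde s$ equals $s$ plus constants whose difference is nonzero and purely imaginary. Moreover, $e^{4i\tilde s}$ is bounded near the ends. Collapsing a circle onto the cut gives, for any $a$,

$$\oint_{|\tau|=1}e^{4i\tilde s+a\ell}\,d\ell=c_k\int e^{4is+a\ell}\,d\ell ,$$

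with $c_k\ne0$ independent of $a$.

Write $g=\sum g_n\ell^n$. As $k\to2$, the exponent $4i\tilde s$ converges on the circle to

$$\Phi(\tau)=-4\sqrt3\sum_{n\ge0}\frac{g_n\tau^{2n-1}}{2n-1}.$$

Define $I(a)=\operatorname{Res}_{\tau=0}\,\tau e^{\Phi(\tau)+a\tau^2}$, which is real for real $a$. We show below that

$$I(0)>0>I(-3). \tag{C3}$$

By Eq. (C1), it follows that $L_\infty\neq0$ for $k$ near $2$, and that $w_-^3S_\infty/L_\infty\to-3I(-3)/I(0)>0$. This proves the proposition.

### 2. Signs of the residues

The coefficients of $g$ are dominated by those of

$$e^{\ell/2}(2-\psi)^{-1/2}=1+\frac\ell2+\frac{3\ell^2}{20}+\frac{\ell^3}{30}+\cdots .$$

At $\ell=2$, this function is below $3.0782$ and the four displayed terms exceed $2.8666$. Hence $\sum_{n\ge4}|g_n|2^n<0.212$. For $|\tau|=\rho\le\sqrt2$, we obtain

$$\Phi=4\sqrt3\Big(\frac1\tau-\frac\tau2-\frac{\tau^3}{30}\Big)+\Phi_1,\qquad |\Phi_1|\le4\sqrt3\Big(\frac{\rho^5}{600}+\frac{0.212\,(\rho^2/2)^4}{7\rho}\Big).$$

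Put $\tau=\rho\omega$, and let $\langle\cdot\rangle$ denote the mean over $|\omega|=1$. Then $I(a)=\rho^2\langle\omega^2e^{\Phi+a\tau^2}\rangle$. We use the generating function of the Bessel functions and the following values of $J_n=J_n(4\sqrt6)$, accurate to $2\times10^{-5}$.

| $n$ | 2 | 4 | 5 | 6 | 8 | 10 | 12 | 14 | 16 |
|---|---|---|---|---|---|---|---|---|---|
| $J_n$ | 0.25114 | −0.24551 | −0.20965 | 0.03154 | 0.32321 | 0.19032 | 0.05433 | 0.00969 | 0.00121 |

*The case $a=0$.* Take $\rho=\sqrt2$, so that $|\Phi_1|<0.214$. With $b_0=4\sqrt6/15$,

$$\big\langle\omega^2e^{2\sqrt6(1/\omega-\omega)-b_0\omega^3}\big\rangle=\sum_{j\ge0}\frac{(-b_0)^j}{j!}J_{3j+2}>0.40 .$$

Indeed, the first three terms exceed $0.456$, and $|J_n|\le1$ bounds the rest by $0.056$. Restoring $\Phi_1$ changes the mean by at most $(e^{0.214}-1)\cosh b_0<0.30$. Thus $I(0)>0$.

*The case $a=-3$.* Take $\rho=\sqrt3/2$. The cubic term has modulus $0.15$, and $|\Phi_1|<0.011$. Omitting both leaves

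$$\big\langle\omega^2e^{8/\omega-3\omega-9\omega^2/4}\big\rangle=\frac83\sum_{j\ge0}\frac{(-6)^j}{j!}J_{2j+2}<-5.3 .$$

Here the terms $j\le7$ sum to less than $-2.01$, and $|J_n|\le24^{n/2}/n!$ bounds the rest by $0.02$.

With $t=\operatorname{Re}\omega$, this integrand has modulus $\exp(\frac94+5t-\frac92t^2)$. That is at most $e^{3.64}$ for $t\ge0$ and at most $e^{2.25}$ for $t\le0$, so its mean is below $24$. Restoring the omitted terms changes the result by at most $24(e^{0.161}-1)<4.2$. Thus $I(-3)<0$, and Eq. (C3) holds. ∎

## Appendix D: Proof of Theorem 2

Take $\mu_0\le1$, and work in a larger set $\Omega'=\{x>x_-,\ E\le E'\}$ with $\bar E<E'<E_s$.

For constant $w$, estimate (A1) gives a unique stationary solution $z(w)$ of Eq. (6), with $\|z(w)\|_3\le CD/\Delta$. It is continuous in $w$ in $h^1$, by (A2). The intermediate value theorem, applied to Eq. (5), then gives a stationary state $(x_*,z_*)$ with $x_*=x_++O(\Delta)$.

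Define $W$ by $W(x_*)=0$ and

$$W_x=U_x-\frac{K\varphi(z_*)}{x}-\frac{\Delta^2}{4x^7}.$$

This is a small $C^2$ perturbation of $U$, up to a constant. Hence $(x-x_*)W_x\ge\nu(x-x_*)^2$ on $\Omega'$. With $\nu_1=\min_{\Omega'}w^{-2}$, put

$$P^2=\tfrac12p^2+W(x)+\nu_1\Delta(x-x_*)p,\qquad Q=\|z-z_*\|_1 .$$

For small $\Delta$, $P^2$ is comparable to $p^2+(x-x_*)^2$. Equation (5) gives

$$(P^2)'\le-\nu_1\Delta\big[p^2+(x-x_*)W_x\big]+C\Delta^2P^2+CPQ .$$

Combining this with (A2) and $\Delta\|z_*\|_3\le CD$, we obtain

$$P'\le-\nu\Delta P+CQ,\qquad Q'\le-\nu\Delta Q+CDP \tag{D1}$$

as long as $(x,p)\in\Omega'$. If $\mu_0\le\nu^2/(4C^2)$, then $P+2CQ/(\nu\Delta)$ decays at rate at least $\nu\Delta/2$. This proves convergence of every solution that remains in $\Omega'$.

Finally, suppose that the solution starts in $\Omega$ with $z=0$, so that $Q(0)\le CD/\Delta$. Up to its first exit from $\Omega'$, the decay just proved gives $\int P\,ds\le C/\Delta$. The second inequality in Eq. (D1) then gives $\int Q\,ds\le CD/\Delta^2\le C\mu_0$. By the first inequality, $P$ increases by at most $C\mu_0$.

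Since $P^2=E-U(x_+)+O(\Delta)$, the solution cannot leave $\Omega'$ when $\mu_0$ and $\Delta$ are small. ∎
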